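\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{\bf Boundary Feedback Equivalence of One-Dimensional Heat Equations
without Time Regularity of the Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $u_t=u_{xx}+a(x,t)u$ on a rod with a Dirichlet or
Neumann actuator at one end. Backstepping converts it exactly into
$w_t=w_{xx}-\lambda w$ when $a$ is analytic, or suitably Gevrey, in time. We
prove that an exact conversion exists with no time regularity. Let $a$ and $c$
be real measurable coefficients, known for all times, whose $L^2(0,1)$ norms
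are bounded in $t$. We construct a linear state feedback and a Fredholm
transformation which take the closed loop with coefficient $a$ onto the
uncontrolled equation with coefficient $c$. The transformation and its inverse
are bounded uniformly for $0\le t<\infty$, in $L^2$ and, on compatible data, in
$H^1$. The choice $c=-\lambda$ gives $H^1$ stabilization at any rate and
determines the exact decay rate of every solution. An example shows that a
Volterra transformation cannot do this in general. These results extend the
theorems of Jia [arXiv:math/0610253].
\end{abstract}

\section{Introduction}

This paper concerns boundary feedback for the equation
\begin{equation}\label{gene}
u_t(x,t)=u_{xx}(x,t)+a(x,t)u(x,t),\qquad 0<x<1,\quad t>0,
\end{equation}
which describes a rod whose rate of heat production varies with position and
time. The backstepping method looks for a feedback law at $x=1$ and a Volterra
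transformation $w=u+\int_0^xk(x,y,t)u(y,t)\,dy$ that turn \eqref{gene} into
$w_t=w_{xx}-\lambda w$. Liu \cite{liu} did this for $a=a(x)$, and Smyshlyaev
and Krstic \cite{sk} for $a=a(t)$. Using the kernels of Colton \cite{col}, Jia
\cite{jia} treated coefficients that are continuous in $x$ and analytic in $t$,
and obtained an $H^1$ decay estimate on intervals $(0,t_0)$ with $t_0<1$. Meurer
and Kugi \cite{mk} replaced analyticity by Gevrey conditions of order at most
two. Gevrey conditions remain the hypothesis in later work \cite{kd,lbw}, and
Kannai \cite{kan} showed that the kernel problem can be unsolvable for a smooth
coefficient.

Two other methods are relevant. Fredholm backstepping \cite{cl,ghmxz,hl} gives
exact equivalences for large classes of systems, but these systems are
autonomous. Riccati feedbacks stabilize parabolic equations with rough time
dependent coefficients \cite{pr}; see also \cite{xxz} for quantitative bounds
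with internal control. Thus stabilizability alone is known not to require
smoothness of $a$. The Riccati method bounds the solutions from above, however,
and does not convert the closed loop into a prescribed equation.

Our contribution is the exact conversion for rough coefficients. We assume only
that $a$ is real and measurable with $\sup_t\|a(\cdot,t)\|_{L^2}<\infty$. The
target may be any equation $w_t=w_{xx}+c(x,t)w$ of the same class, and the
estimates are uniform on $[0,\infty)$. The feedback laws keep the form they have
in \cite{jia}, while the transformation now integrates over the whole rod. To
our knowledge, no such equivalence was available even for general
$a\in C^\infty$ and $c=-\lambda$. As with Riccati designs, the gains depend on
future values of the coefficients.

We do not solve a kernel equation. We build a Riesz basis of controlled
trajectories, and read off the feedback and the kernel from it. The use of Riesz
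bases comes from autonomous pole placement \cite{sun} and Fredholm backstepping
\cite{cl}. Our high modes are controlled versions of the Floquet bundles of
Chow, Lu and Mallet-Paret \cite{clm}. The low modes lead to the finite
dimensional problem of Lyapunov reducibility by feedback, studied by Makarov and
Popova \cite{mp}. We solve the version needed here by an idea from covariance
steering \cite{cgp,ag}: minimal energy steering to a matrix that is positive in
the Gramian metric passes only through invertible matrices. The one substantial
result used without proof is interior null controllability \cite{fi,dzz}.

Section \ref{dir} treats the condition $u(0,t)=0$, and Section \ref{neum} the
condition $u_x(0,t)=0$. Section \ref{ex} gives an example for which no Volterra
kernel exists. Section \ref{rem} lists limitations and open questions.

All functions are real. We write $H=L^2(0,1)$, with norm $\|\cdot\|$ and inner
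product $\ip\cdot\cdot$, and $H^1=H^1(0,1)$. The supremum norm in $x$ is
$\|\cdot\|_\infty$. For $\Lambda\ge1$, let $\mathcal C_\Lambda$ be the set of
measurable $a$ on $(0,1)\times[0,\infty)$ with $\|a(\cdot,t)\|\le\Lambda$ for
all $t$. Such coefficients are extended by zero to $t<0$. A kernel $k(x,y,t)$ is
called \emph{admissible} if $(x,t)\mapsto k(x,\cdot,t)$ is bounded and
continuous from $[0,1]\times[0,\infty)$ to $H$. The letter $C$ denotes constants
that depend only on $\Lambda$.

\section{Dirichlet Boundary Conditions}\label{dir}

Let $a,c\in\mathcal C_\Lambda$. The system to be controlled is
\begin{equation}\label{plant}
u_t=u_{xx}+a(x,t)u,\qquad u(0,t)=0.
\end{equation}
In \emph{case I} the input is $Bu=u(1)$, and we use the law
\begin{equation}\label{lawI}
u(1,t)=-\int_0^1k(1,y,t)u(y,t)\,dy.
\end{equation}
In \emph{case II} the input is $Bu=u_x(1)$, and we use the law
\begin{equation}\label{lawII}
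u_x(1,t)=-\gamma(t)u(1,t)-\int_0^1\kappa(y,t)u(y,t)\,dy,\qquad
\gamma=\frac12\int_0^1(a-c)\,dx.
\end{equation}
We want the transformation
\begin{equation}\label{trans}
(K(t)u)(x)=u(x)+\int_0^1k(x,y,t)u(y)\,dy
\end{equation}
to take the closed loop onto the target
\begin{equation}\label{target}
w_t=w_{xx}+c(x,t)w,\qquad w(0,t)=0,\qquad Bw=0.
\end{equation}

Let $A=-\partial_x^2$ with the boundary conditions of \eqref{target}. Its
eigenfunctions are $e_n=\sqrt2\sin\omega_nx$ and its eigenvalues are
$\mu_n=\omega_n^2$, $n\ge1$. We put $V_*=\{u\in H^1:u(0)=0\}$ and use the
following notation.
\[
\begin{array}{c|ccccc}
 &\omega_n&b_n&V&X&\beta(x)\\ \hline
\text{case I}&n\pi&-e_n'(1)&H^1_0&H&x^2\\
\text{case II}&(n-\frac12)\pi&e_n(1)&V_*&V&x^2/2
\end{array}
\]
Thus $B\beta=1$, $\beta\in X$, $V_*=V+\R\beta$, and
$\|z\|_{H^1}^2=\sum(1+\mu_n)\ip z{e_n}^2$ for $z\in V$.

A \emph{solution} of $u_t=u_{xx}+g$, $u(0,t)=0$, $Bu=U$ on a closed time
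interval $\mathcal I$ is a function
$u\in C(\mathcal I;H)\cap L^1_{\rm loc}(\mathcal I;X)$ that satisfies, in
integrated form,
\begin{equation}\label{weak}
\frac d{dt}\ip u{e_m}=-\mu_m\ip u{e_m}+\int_0^1ge_m\,dx+b_mU,\qquad m\ge1.
\end{equation}
Strong solutions satisfy \eqref{weak} by integration by parts. The compatible
$H^1$ data at time $t$ form the space
\[
V_t=\Big\{u\in V_*:\ u(1)=-\int_0^1k(1,y,t)u(y)\,dy\Big\}
\]
in case I, and $V_t=V$ in case II.

\begin{theorem}\label{main}
Let $a,c\in\mathcal C_\Lambda$, and fix case I or case II. There are a constant
$M=M(\Lambda)$, an admissible kernel with $\|k(x,\cdot,t)\|\le M$ and, in case
II, a measurable gain with $\|\kappa(\cdot,t)\|\le M$, for which the following
statements hold.
\begin{enumerate}
\item For each $t\ge0$, $K(t)$ is an isomorphism of $H$, and an isomorphism of
$V_t$ onto $V$ in the $H^1$ norm. In both settings $K(t)$ and $K(t)^{-1}$ have
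norm at most $M$.
\item For every $s\ge0$ and $u^s\in H$, system \eqref{plant} with the law
\eqref{lawI} or \eqref{lawII} has a unique solution on $[s,\infty)$ with
$u(s)=u^s$. The function $w(t)=K(t)u(t)$ is the solution of \eqref{target} with
$w(s)=K(s)u^s$. If $u^s\in V_s$, then $u\in C([s,\infty);H^1)$ and
$u(t)\in V_t$.
\item In particular, if $c\equiv-\lambda$ and $u^s\in V_s$, then
\begin{equation}\label{decay}
\|u(t)\|_{H^1}\le M^2e^{-(\lambda+\mu_1)(t-s)}\|u^s\|_{H^1},
\qquad s\le t<\infty.
\end{equation}
The same estimate holds in $H$ for every $u^s\in H$.
\end{enumerate}
\end{theorem}

Any $\lambda$ is allowed, since $\Lambda$ can be increased. A coefficient that
is bounded on a finite time interval, as in \cite{jia}, is covered by extending
it by zero.

The plan is to match the solutions of the target with controlled solutions of
\eqref{plant}. Each high mode is matched separately by a contraction argument.
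Modulo the high modes there remains a finite dimensional controllable system,
which we steer so that its trajectories stay uniformly independent. We begin
with an estimate that gives uniqueness. Put
\[
p(t)=\sum_mb_me^{-\mu_mt}e_m,\qquad
(p*\phi)(t)=\int_s^tp(t-\tau)\phi(\tau)\,d\tau,
\]
where $s$ is the initial time.

\begin{lemma}\label{uniq}
Let $F(t)\in X^*$ be bounded and measurable in $t$, and let $s<s'\le s+2$.
Suppose that $u$ solves \eqref{plant} on $[s,s']$ with $u(s)=0$ and
$Bu=F(t)u+\phi$, where $\phi\in L^1(s,s')$. Then
\[
\|u\|_{L^1(s,s';X)}\le C'\|p*\phi\|_{L^1(s,s';X)},
\]
where $C'$ depends only on $\Lambda$ and $\sup_t\|F(t)\|_{X^*}$.
\end{lemma}

\begin{proof}
For $0<t\le2$ we have $\sum(1+\mu_m)e^{-2\mu_mt}\le Ct^{-3/2}$, so
\[
\|p(t)\|_X+\|e^{-tA}\|_{L^1\to X}\le Ct^{-3/4}.
\]
Also $\|au\|_{L^1}\le\Lambda\|u\|_X$. Solving \eqref{weak} by variation of
constants gives, for almost every $t$,
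\[
\|u(t)\|_X\le\|(p*\phi)(t)\|_X+C'\int_s^t(t-\tau)^{-3/4}\|u(\tau)\|_X\,d\tau.
\]
Multiply by $e^{-\alpha(t-s)}$ and integrate in $t$. For large $\alpha$ the last
term is absorbed by the left side.
\end{proof}

\begin{lemma}\label{fast}
There is $n_0=n_0(\Lambda)\ge2$ with the following property. For each $n>n_0$
there are $h_n\in C(\R;V)$, $f_n\in C(\R;V_*)$ and bounded measurable functions
$\sigma_n(t)$, $U_n(t)$, with $|\sigma_n|\le3\Lambda$, such that
\begin{align}
\partial_th_n&=\partial_x^2h_n+(c+\mu_n-\sigma_n)h_n,& Bh_n&=0,\label{hn}\\
\partial_tf_n&=\partial_x^2f_n+(a+\mu_n-\sigma_n)f_n,& Bf_n&=U_n.\label{fn}
\end{align}
Both $r=h_n-e_n$ and $r=f_n-e_n$ satisfy
\begin{equation}\label{close}
|r|_n:=\sup_t\big(n^{3/4}\|r(t)\|_\infty+\|r(t)\|_{H^1}\big)\le C.
\end{equation}
In case I, $U_n(t)=f_n(1,t)$ for every $t$. In case II,
\begin{equation}\label{robin}
\sup_t\sum_{n>n_0}|U_n(t)+\gamma(t)f_n(1,t)|^2\le C.
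\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the modes other than $n$.} Fix $n\ge2$. For $m\ne n$,
\begin{equation}\label{gap}
|\mu_m-\mu_n|\ge|m-n|(m+n).
\end{equation}
Set $G_m(\tau)=e^{(\mu_n-\mu_m)\tau}\mathbf 1_{\tau>0}$ for $m>n$, and
$G_m(\tau)=-e^{(\mu_n-\mu_m)\tau}\mathbf 1_{\tau<0}$ for $m<n$. For bounded
measurable $g:\R\to H$ define, with convolution over $\R$,
\[
\mathcal Gg=\sum_{m\ne n}\big(G_m*\ip g{e_m}\big)e_m.
\]
By \eqref{gap} and the inequality
$(1+\mu_m)^{1/2}\le(1+\mu_n)^{1/2}+|\mu_m-\mu_n|^{1/2}$,
\begin{align*}
\Big(\sum_{m\ne n}G_m(\tau)^2\Big)^{1/2}&\le\Big(\frac2{e^{2n|\tau|}-1}\Big)^{1/2},\\
\sup_{m\ne n}(1+\mu_m)^{1/2}|G_m(\tau)|&\le C(n+|\tau|^{-1/2})e^{-n|\tau|/2}.
\end{align*}
The integrals of the right sides over $\R$ are at most $C/n$ and $C$. The left
sides control the convolution kernel of $\mathcal G$ as an operator from $H$ to
$L^\infty$ and from $H$ to $V$, respectively. Hence $\mathcal Gg\in C(\R;V)$ and
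$|\mathcal Gg|_n\le C\sup_t\|g\|$. By construction,
\begin{equation}\label{green}
(\partial_t-\partial_x^2-\mu_n)\mathcal Gg=g-\ip g{e_n}e_n,\qquad
B\mathcal Gg=0.
\end{equation}

\emph{Step 2: the control takes care of mode $n$.} We construct a linear map
$g\mapsto r=\mathcal Eg\in C(\R;V_*)$ and a bounded input $U$ such that
\begin{equation}\label{solver}
(\partial_t-\partial_x^2-\mu_n)r=g,\qquad Br=U,\qquad |r|_n\le C\sup_t\|g\|.
\end{equation}

In case I let $\beta_n=xe_n'/\omega_n+\alpha_ne_n$, with $\alpha_n$ chosen so
that $\ip{\beta_n}{e_n}=1$. This function satisfies the boundary condition at
$0$, and
\[
\beta_n''+\mu_n\beta_n=-2\omega_ne_n,\qquad \|\beta_n\|_\infty\le C,\qquad
\|\beta_n\|_{H^1}\le Cn.
\]
Let $\theta$ be the bounded solution on $\R$ of
$\dot\theta=-2\omega_n\theta+\ip g{e_n}$. Then
$n|\theta|+|\dot\theta|\le C\sup_t\|g\|$. By \eqref{green}, the pair
\[
r=\theta\beta_n+\mathcal G(g-\dot\theta\beta_n),\qquad
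U=\theta\beta_n(1)=r(1,\cdot)
\]
satisfies \eqref{solver}.

In case II take
\[
U=-\frac{\ip g{e_n}}{e_n(1)},\qquad
r=\mathcal Gg+\sum_{m\ne n}b_m(G_m*U)e_m.
\]
Then $\ip r{e_n}=0$, and the choice of $U$ makes the $n$th equation in
\eqref{weak} hold. The other equations hold by the definition of $G_m$. The
$m$th coefficient of the last sum is continuous and is bounded by
$C\sup_t\|g\|/(|m-n|(m+n))$. So the sum is continuous in $V$, its $H^1$ norm is
at most $C\sup_t\|g\|$, and its supremum is at most
$Cn^{-1}\log n\,\sup_t\|g\|$. This proves \eqref{solver}.

\emph{Step 3: fixed points.} For $r$ in the closed unit ball of
$C_b(\R;C[0,1])$, put $\sigma[r]=\ip{c(e_n+r)}{e_n}$. Then
$|\sigma[r]|\le3\Lambda$. On this ball the map
\[
r\mapsto\mathcal G\big[(c-\sigma[r])(e_n+r)\big]
\]
has size and Lipschitz constant at most $Cn^{-3/4}$. For large $n$ it therefore
has a fixed point $r$, and we set $h_n=e_n+r$ and $\sigma_n=\sigma[r]$. Since
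$\ip{h_n}{e_n}=1$, the function $(c-\sigma_n)h_n$ is orthogonal to $e_n$. Thus
\eqref{green} gives \eqref{hn}. In the same way
$r\mapsto\mathcal E[(a-\sigma_n)(e_n+r)]$ has a fixed point $r$, and
$f_n=e_n+r$ satisfies \eqref{fn}. Steps 1 and 2 give \eqref{close}.

In case II we have $e_n(1)^2=2$ and $\ip{f_n}{e_n}=1$, so
\begin{align*}
U_n&=-\tfrac12e_n(1)\ip{af_n-ch_n}{e_n}\\
&=-\gamma e_n(1)-\tfrac12e_n(1)\ip{a-c}{e_n^2-1}+O(n^{-3/4}).
\end{align*}
The functions $e_n^2-1=-\cos2\omega_nx$ are orthogonal in $H$. Bessel's
inequality and \eqref{close} now give \eqref{robin}.
\end{proof}

Let $N\ge n_0$. Let $P$ be the orthogonal projection onto
$H_N={\rm span}(e_1,\dots,e_N)$, which we identify with $\R^N$, and let
$Q=I-P$. For $z=\sum z_ne_n$ define
\[
S(t)z=Pz+\sum_{n>N}z_nf_n(t),\qquad \tilde S(t)z=Pz+\sum_{n>N}z_nh_n(t).
\]
By \eqref{close} and the Cauchy--Schwarz inequality, $S-I$ and $\tilde S-I$ are
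compact and norm continuous in $t$, with norms at most $CN^{-1/4}$. This holds
both on $H$ and from $V$ to $H^1$, with $C$ independent of $N$. We take $N$ so
large that these norms are at most $1/2$. Then $S$ is invertible on $H$ and on
$X$, and we may define $F_0(t)\in X^*$ by
\[
F_0(t)S(t)z=\sum_{n>N}U_n(t)z_n.
\]
We have $|U_n|\le Cn^{-3/4}$ in case I and $|U_n|\le C$ in case II. In both
cases $\|F_0(t)\|_{X^*}\le CN^{-1/4}$. Using also \eqref{gap}, we now fix
$N=N(\Lambda)$ so large that
\begin{equation}\label{choice}
\rho(t):=1-F_0(t)\beta\in[\tfrac12,\tfrac32],\qquad
\mu_{N+1}\ge\nu+3\Lambda+1,
\end{equation}
where $\nu=\mu_N+2\Lambda\sqrt{2N}$.

Put $Z=PS^{-1}$ and $\tilde Z=P\tilde S^{-1}$. Let $\Phi(t,s)$ and $\Psi(t,s)$
be the transition matrices of the following equations on $H_N$:
\begin{equation}\label{odes}
\dot\xi=-A\xi+Z(a\xi),\qquad \dot\zeta=-A\zeta+\tilde Z(c\zeta).
\end{equation}
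Since $\|\xi\|_\infty\le\sqrt{2N}\|\xi\|$ on $H_N$, both matrices have norm at
most $e^{\nu|t-s|}$.

\begin{lemma}\label{coord}
Let $u^s\in H$ and $v\in C^1[s,s']$. System \eqref{plant} with
\begin{equation}\label{pre}
Bu=F_0u+\rho v
\end{equation}
and $u(s)=u^s$ has the unique solution $u=\beta v+Sz$, where
$z(s)=S(s)^{-1}(u^s-\beta v(s))$ and
\begin{equation}\label{zeq}
\begin{gathered}
\dot z_n=(\sigma_n-\mu_n)z_n+\ip g{e_n},\qquad n\ge1,\\
g=S^{-1}\big[aPz+(\beta''+a\beta)v-\beta\dot v\big].
\end{gathered}
\end{equation}
Here $\sigma_n$ is replaced by $0$ for $n\le N$. Likewise, the solutions of
\eqref{target} are $w=\tilde Sz$, where $z$ solves the same equations with
$g=\tilde S^{-1}(cPz)$.
\end{lemma}

\begin{proof}
The first $N$ equations form a closed linear system with bounded coefficients.
They determine $g\in L^\infty(s,s';H)$. The other equations are then solved by
variation of constants, and $z\in C([s,s'];H)\cap L^1(s,s';V)$.

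Let $P_l$ be the projection onto the first $l>N$ modes. By \eqref{fn} and the
product rule in \eqref{weak}, the function $u^l=SP_lz$ satisfies
\[
(\partial_t-\partial_x^2-a)u^l=SP_lg-aPz,\qquad Bu^l=F_0u^l.
\]
As $l\to\infty$, we have $u^l\to Sz$ in $C([s,s'];H)\cap L^1(s,s';X)$ and
$SP_lg\to Sg$ in $L^1(s,s';H)$. So we can pass to the limit in \eqref{weak}.
Adding $\beta v$ cancels the source $Sg-aPz$, and the input becomes
$v+F_0Sz=F_0u+\rho v$. Uniqueness follows from Lemma \ref{uniq}. For the target,
use \eqref{hn} in place of \eqref{fn}.
\end{proof}

The vector $Zu$ represents the state modulo the high modes. We show next that it
obeys a uniformly controllable finite dimensional system. We use the following
known theorem (see \cite{fi} for bounded coefficients, and \cite{dzz} for
coefficients in $L^\infty_tL^p_x$, in the dual form of an observability
inequality).

\medskip\noindent
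\textbf{Null controllability.} \emph{Let $O=(-3,3)$ and
$\sup_{0<t<1}\|\hat a(\cdot,t)\|_{L^2(O)}\le2\Lambda$. For each
$\hat u^0\in L^2(O)$ there is $\psi\in L^2(O\times(0,1))$, vanishing for
$|x|<2$ and with $\|\psi\|_{L^2}\le C\|\hat u^0\|_{L^2(O)}$, such that the
solution of $\hat u_t=\hat u_{xx}+\hat a\hat u+\psi$, $\hat u(\pm3,t)=0$,
$\hat u(\cdot,0)=\hat u^0$ vanishes at $t=1$.}

\begin{lemma}\label{quot}
For each integer $j\ge0$ there is $d_j\in L^2(j,j+1;\R^N)$ with the following
properties.
\begin{enumerate}
\item If $u$ solves \eqref{plant}, \eqref{pre} with $v\in C^1[j,j+1]$, then
\begin{equation}\label{xi}
Z(t)u(t)=\Phi(t,j)\Big[Z(j)u(j)+\int_j^t\rho\,d_j\,v\,d\tau\Big],
\qquad j\le t\le j+1.
\end{equation}
\item For each $\varepsilon>0$ there is $\hat d_j\in C_c^\infty(j,j+1;\R^N)$ with
$\|d_j-\hat d_j\|_{L^2}\le\varepsilon$, whose $C^1$ norm is bounded in terms of
$\Lambda$ and $\varepsilon$ only.
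\item The Gramian $W_j=\int_j^{j+1}\rho\,d_jd_j^\top d\tau$ satisfies
$C^{-1}I\le W_j\le CI$.
\end{enumerate}
\end{lemma}

\begin{proof}
All the bounds used below are independent of $j$, so we write the proof for
$j=0$ and drop the index.

To prove \emph{1}, note that Lemma \ref{coord}, applied on successive intervals,
gives a solution for every piecewise $C^1$ input $v$, continuous or not. On an
interval where $v=0$, the vector $Zu=Pz$ solves the first equation in
\eqref{odes}, so $\Phi(0,t)Z(t)u(t)$ is constant there. By linearity it is
therefore enough to consider $u(0)=0$.

Let $v$ be piecewise $C^1$ on $[0,1]$ and zero afterwards. Denote by $\ell(v)$
the constant value of $\Phi(0,t)Z(t)u(t)$ on $[1,2]$. Define
$\mathcal R:L^2(0,1)\to L^1(0,2;X)$ by $\mathcal R\phi=p*\phi$, with $\phi$
extended by zero. Averaging over $[1,2]$ and using Lemma \ref{uniq}, we get
$|\ell(v)|\le C\|\mathcal R(\rho v)\|$. The functions $\rho v$ are dense in
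$L^2(0,1)$. Hence $\ell(v)=\int_0^1\rho\,d\,v\,d\tau$ for some
$d\in L^2(0,1;\R^N)$ with
\begin{equation}\label{dom}
\Big|\int_0^1d\,\phi\,d\tau\Big|\le C\|\mathcal R\phi\|
\qquad\text{for all }\phi\in L^2(0,1).
\end{equation}
In particular $\|d\|_{L^2}\le C$. Applying the formula for $\ell$ to
$v\mathbf 1_{[0,t]}$ gives \eqref{xi}.

To prove \emph{2}, observe that $\mathcal R$ is compact. Indeed, its norm is at
most $\|p\|_{L^1(0,2;X)}$, the function $p$ is a limit of simple functions in
this norm, and convolution with a bounded scalar function is Hilbert--Schmidt on
a bounded interval. Choose finite rank orthogonal projections $\Pi_i$ in
$L^2(0,1)$, with ranges in $C_c^\infty(0,1)$, that converge strongly to the
identity. Compactness gives $\|\mathcal R(I-\Pi_i)\|\to0$, and \eqref{dom} gives
\[
\|d-\Pi_id\|_{L^2}\le C\|\mathcal R(I-\Pi_i)\|.
\]
We take $\hat d=\Pi_id$, with $i$ depending only on $\Lambda$ and $\varepsilon$.

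In \emph{3} only the lower bound remains. Let $\xi\in H_N$, regarded as an odd
trigonometric polynomial on $\R$. Let $\chi\in C_c^\infty(O)$ be a fixed even
function equal to $1$ on $[-1,1]$. Extend $a$ evenly to $(-1,1)$ and by zero to
$O$, and apply null controllability to $\hat u^0=\chi\xi$. Taking odd parts, we
may assume that $\hat u$ is odd. The energy estimate bounds $\hat u$ in
$L^2_tH^1_x$, hence $\hat a\hat u$ in $L^2_{x,t}$, and hence $\hat u$ in
$L^2_tH^2_x\cap H^1_tL^2_x$. All these bounds are $C|\xi|$.

Restrict $\hat u$ to $0<x<1$ and extend it by zero for $t>1$. We obtain a
solution $u$ of \eqref{plant} with $u(0)=\xi$ and $Bu=F_0u+\phi$, where $\phi$
vanishes for $t>1$ and $\|\phi\|_{L^2}\le C|\xi|$. Choose $v_i\in C^1[0,1]$ with
$\rho v_i\to\phi$ in $L^2(0,1)$. By Lemma \ref{uniq}, the corresponding
solutions with initial value $\xi$ tend to $0$ in $L^1(1,2;X)$. Since
$Z\xi=\xi$, it follows that $\xi+\int_0^1d\,\phi\,d\tau=0$. Taking the inner
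product with $\xi$ gives $|\xi|^2\le C|\xi|\,\|d^\top\xi\|_{L^2}$, which is the
required bound because $\rho\ge\frac12$.
\end{proof}

\begin{lemma}\label{steer}
There are continuous families of invertible matrices $R(t)$ and row vectors
$q(t)$, $t\ge0$, with $\|R\|+\|R^{-1}\|+|q|\le C$ and the following property.
If $\zeta(t)=\Psi(t,0)\zeta^0$, then the input $v=q\zeta$ is smooth, $v(0)=0$,
and $|v|+|\dot v|\le C|\zeta|$. Moreover, the solution of \eqref{plant},
\eqref{pre} with $u(0)=\zeta^0$ satisfies $Z(t)u(t)=R(t)\zeta(t)$.
\end{lemma}

\begin{proof}
Set $R(0)=I$. Suppose that the construction has reached the integer time $j$,
with $\|R(j)^{\pm1}\|\le2$. Write $W=W_j$ and put
\[
E_1=\Phi(j+1,j)W^{1/2},\qquad E_2=W^{-1/2}R(j)\Psi(j,j+1).
\]
Take the polar decomposition $E_2^{-1}E_1^\top=\Omega^\top D_0$, with $\Omega$
orthogonal and $D_0$ symmetric positive definite. Then
$D=E_1^{-1}D_0(E_1^{-1})^\top$ is symmetric, and
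\[
C^{-1}I\le D\le CI,\qquad E_1DE_2=\Omega.
\]
Let $Y=W^{-1/2}(D-I)W^{-1/2}R(j)$. For $j\le t\le j+1$ define
\begin{align*}
q(t)&=\hat d_j(t)^\top Y\,\Psi(j,t),\\
R(t)&=\Phi(t,j)\Big[R(j)+\Big(\int_j^t\rho\,d_j\hat d_j^\top d\tau\Big)Y\Big]\Psi(j,t),
\end{align*}
where $\hat d_j$ corresponds to an $\varepsilon$ chosen below. Then
$v=\hat d_j^\top Y\zeta(j)$, and \eqref{xi} shows that the identity $Zu=R\zeta$
persists on $[j,j+1]$.

Let $R^0(t)$ be the matrix obtained from $R(t)$ when $\hat d_j$ is replaced by
$d_j$. Then
\[
R^0(t)=\Phi(t,j)W^{1/2}\big[I+\Theta(t)(D-I)\big]W^{-1/2}R(j)\Psi(j,t),
\]
where $\Theta(t)=W^{-1/2}\big(\int_j^t\rho\,d_jd_j^\top d\tau\big)W^{-1/2}$. We
have $0\le\Theta\le I$ and $R^0(j+1)=\Omega$.

The matrix in brackets is invertible. Indeed, suppose that
$\xi+\Theta(D-I)\xi=0$, and put $\eta=(I-D)\xi$. Then $\xi=\Theta\eta$ and
$D\xi=-(I-\Theta)\eta$. Therefore
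\[
\xi^\top D\xi=-\eta^\top\Theta(I-\Theta)\eta\le0,
\]
and so $\xi=0$. The pairs $(\Theta,D)$ with $0\le\Theta\le I$ and
$C^{-1}I\le D\le CI$ form a compact set. Hence $\|R^0(t)^{\pm1}\|\le C$.

Finally, $\|R(t)-R^0(t)\|\le C\varepsilon$, with $C$ independent of $j$ and
$\varepsilon$. For a sufficiently small $\varepsilon=\varepsilon(\Lambda)$ we
get $\|R(t)^{\pm1}\|\le C$ on $[j,j+1]$. Since $\Omega$ is orthogonal, we also
get $\|R(j+1)^{\pm1}\|\le2$, which closes the induction. The statements about
$q$ and $v$ follow from part \emph{2} of Lemma \ref{quot} and from
$|\zeta(j)|\le e^\nu|\zeta(t)|$.
\end{proof}

We can now assemble the transformation.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: the slow solutions.} For $\zeta^0\in H_N$, let $\zeta$, $v$ and
$u$ be as in Lemma \ref{steer}. Write $u=\beta v+Sz$ as in Lemma \ref{coord}.
Then $Qz(0)=0$ and $Pz=R\zeta-vZ\beta$. So the source in \eqref{zeq} satisfies
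\[
\|g(\tau)\|\le C|\zeta(\tau)|\le Ce^{\nu(t-\tau)}|\zeta(t)|,\qquad 0\le\tau\le t.
\]
It follows that
\[
\|Qz(t)\|_{H^1}\le C|\zeta(t)|\int_0^\infty
\sup_{n>N}(1+\mu_n)^{1/2}e^{-(\mu_n-\nu-3\Lambda)\tau}\,d\tau\le C|\zeta(t)|,
\]
because by \eqref{choice} the integrand is at most $C\tau^{-1/2}e^{-\tau/2}$.
The same estimate for the tails $n>l$ shows that $z$ is continuous in $V$.
Consequently
\[
u(t)=J(t)\zeta(t),\qquad ZJ=R,
\]
where the linear maps $J(t):H_N\to V_*$ are continuous in $t$ and bounded by
$C$.

Now let $w$ solve \eqref{target} with $w(0)=\zeta^0$. By Lemma \ref{coord} we
have $\tilde Zw=\zeta$. The same argument gives $w(t)=\tilde J(t)\zeta(t)$,
where $\tilde J(t):H_N\to V$ is continuous in $t$ and bounded by $C$, and
$\tilde Z\tilde J=I$.

\emph{Step 2: the equivalence.} Define
\[
T=JP+SQ,\qquad \tilde T=\tilde JP+\tilde SQ,\qquad K=\tilde TT^{-1},\qquad
F=F_0+\rho\,qR^{-1}Z.
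\]
With respect to $H=H_N\oplus QH$, the operator $S^{-1}T$ is block triangular
with diagonal blocks $R$ and $I$. Similarly, $\tilde S^{-1}\tilde T$ is block
triangular with diagonal blocks $I$ and $I$. Thus $T$, $\tilde T$, $K$ and their
inverses are norm continuous in $t$ and bounded by $C$ on $H$.

For $z^s\in H$ and $t\ge s$, put
\begin{equation}\label{model}
z(t)=\Psi(t,s)Pz^s+\sum_{n>N}
\exp\Big(\int_s^t(\sigma_n-\mu_n)\,d\tau\Big)z_n^se_n.
\end{equation}
We claim that $u=Tz$ solves \eqref{plant} with $Bu=Fu$. The part $JPz$ is a slow
solution from Step 1. For it $qR^{-1}ZJPz=qPz=v$, so \eqref{pre} is the law
$Bu=Fu$. The part $SQz$ solves \eqref{plant}, \eqref{pre} with $v=0$, by Lemma
\ref{coord}. Since $ZSQ=0$, it satisfies the same law. This proves the claim. In
the same way, $w=\tilde Tz$ solves \eqref{target}.

Since $T(s)$ is onto, this gives a closed loop solution for every $u^s\in H$,
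and $Ku=w$. Lemma \ref{uniq} gives uniqueness for both systems.

\emph{Step 3: the kernel and the laws.} We have $K-I=(\tilde T-T)T^{-1}$, so
\eqref{trans} holds with
\[
k(x,\cdot,t)=(T(t)^{-1})^*\sum_{n\ge1}\big(\tilde T(t)e_n-T(t)e_n\big)(x)\,e_n.
\]
The coefficients of this series are continuous in $(x,t)$. They are
$O(n^{-3/4})$ uniformly, by \eqref{close} and Step 1. Hence $k$ is admissible
and $\|k(x,\cdot,t)\|\le C$.

In case I, $U_n=f_n(1,\cdot)$ gives $(Sz)(1)=F_0Sz$ for every $z\in V$ and every
$t$. Therefore a slow solution $u=\beta v+Sz$ has the trace
$u(1,t)=F_0u+\rho v=Fu$ at every time. It follows that
\begin{equation}\label{trace}
(Tz)(1)=FTz,\qquad(\tilde Tz)(1)=0\qquad\text{for all }z\in V.
\end{equation}
Subtracting, we get $Fu=-\int_0^1k(1,y,t)u(y)\,dy$ for $u\in TV$, and by density
for all $u\in H$. This is the law \eqref{lawI}.

In case II, for $u=Sz\in V$ we have
\[
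Fu+\gamma u(1)=\sum_{n>N}\big(U_n+\gamma f_n(1,\cdot)\big)z_n
+\gamma\,(Pz)(1)+\rho\,qR^{-1}Pz.
\]
By \eqref{robin}, the right side is bounded by $C\|u\|$. It is measurable in $t$
for fixed $u$. So it equals $-\ip{\kappa(\cdot,t)}u$ for a measurable $\kappa$
with $\|\kappa(\cdot,t)\|\le C$. This is the law \eqref{lawII}.

\emph{Step 4: the $H^1$ statements.} The maps $T:V\to V_*$ and $\tilde T:V\to V$
are bounded by $C$ and continuous in $t$. For $z\in V$,
\[
\tfrac12\|Qz\|_{H^1}\le\|SQz\|_{H^1}\le\|Tz\|_{H^1}+C\|z\|,\qquad
\|Pz\|_{H^1}\le C\|z\|,
\]
and $\|z\|\le C\|Tz\|$. Hence $\|z\|_{H^1}\le C\|Tz\|_{H^1}$, and the same holds
for $\tilde T$.

Both maps are injective compact perturbations of the respective inclusions. By
invariance of the Fredholm index, $\tilde TV=V$, and in case II also $TV=V$. In
case I, $TV$ has codimension one in $V_*$, and $TV\subset V_t$ by \eqref{trace}.
Moreover $V_t\ne V_*$, because $u\mapsto u(1)$ is not bounded in the norm of
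$H$. So $TV=V_t$. This completes the proof of \emph{1}.

If $z^s\in V$, the function \eqref{model} is continuous in $V$, which completes
the proof of \emph{2}. If $c\equiv-\lambda$, then
$w(t)=e^{-(t-s)(A+\lambda)}w(s)$. This operator has norm
$e^{-(\lambda+\mu_1)(t-s)}$ on $H$ and on $V$, so \emph{3} follows from \emph{1}
and \emph{2}.
\end{proof}

\begin{remark}
The equivalence also gives lower bounds. Let $c\equiv-\lambda$ and
$w^0=K(0)u^0$. Then, for all $t\ge0$,
\[
M^{-1}\|u(t)\|\le
\Big(\sum_ne^{-2(\lambda+\mu_n)t}\ip{w^0}{e_n}^2\Big)^{1/2}\le M\|u(t)\|.
\]
So the norm of each nonzero closed loop solution lies between two positive
multiples of $e^{-(\lambda+\mu_n)t}$ for exactly one $n$, and every $n$ occurs.
\end{remark}

\section{Neumann Boundary Conditions}\label{neum}

We now insulate the left end. The system and the target are
\begin{align}
u_t&=u_{xx}+a(x,t)u,& u_x(0,t)&=0,\label{plantN}\\
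w_t&=w_{xx}+c(x,t)w,& w_x(0,t)&=0,\qquad Bw=0,\label{targetN}
\end{align}
and the laws are again \eqref{lawI} and \eqref{lawII}. Here $V_*=H^1$ and
$e_n=\sqrt2\cos\omega_nx$. In case I, $\omega_n=(n-\frac12)\pi$ and
$V=\{u\in H^1:u(1)=0\}$. In case II, $\omega_n=(n-1)\pi$, $V=H^1$, and the first
eigenfunction is normalized as $e_1=1$. We define $\mu_n$, $b_n$, $X$, $\beta$,
$V_t$ and solutions by the same formulas as before.

\begin{theorem}\label{mainN}
Let $a,c\in\mathcal C_\Lambda$, and fix case I or case II. With the notation of
this section, all conclusions of Theorem \ref{main} hold for the system
\eqref{plantN} and the target \eqref{targetN}.
\end{theorem}

\begin{proof}
We check the places where Section \ref{dir} used the left boundary condition.
The bounds $\|e_n\|_\infty\le\sqrt2$ and \eqref{gap} still hold, $1+\mu_n$ is
comparable to $n^2$, and the bounds on $p$ are unchanged. The functions $\beta$
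and $\beta_n$ are even, so they satisfy the new condition at $0$. In case II,
for $n\ge2$, we have $e_n(1)^2=2$, and the functions $e_n^2-1=\cos2\omega_nx$
are orthogonal. Hence \eqref{robin} holds. In Lemma \ref{quot} the elements of
$H_N$ are now even, so we take even parts instead of odd parts, which gives
$u_x(0,t)=0$. Finally, $V_*=V+\R\beta$, and $V$ has codimension one in $V_*$ in
case I and equals $V_*$ in case II. The rest of the proof is unchanged.
\end{proof}

\section{An Example}\label{ex}

Suppose that heat is produced uniformly along the rod, so that $a=a(t)$. Already
here the integral in \eqref{trans} cannot in general be restricted to $(0,x)$.
The following observation is in the spirit of Kannai's counterexample
\cite{kan}.

\begin{proposition}
Let $a=a(t)$ be bounded and measurable, and let $c\equiv-\lambda$. Suppose that
an admissible kernel has properties 1 and 2 of Theorem \ref{main} and vanishes
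for $y>x$. Then $a$ agrees almost everywhere with a $C^\infty$ function on
$(0,\infty)$.
\end{proposition}

\begin{proof}
Let $w=e^{-(\lambda+\mu_1)t}e_1$ and $u=K^{-1}w$. The odd extension $\hat u$ of
$e^{-\int_0^ta}u$ solves $\hat u_t=\hat u_{xx}$ in the sense of distributions on
$(-1,1)\times(0,\infty)$, so it is smooth there. For fixed $t>0$ we thus have
$u(x,t)=O(x)$ as $x\to0$. Since the kernel is triangular,
\[
|w(x,t)-u(x,t)|\le\|k(x,\cdot,t)\|\Big(\int_0^xu(y,t)^2dy\Big)^{1/2}=O(x^{3/2}).
\]
Hence $u_x(0,t)=w_x(0,t)$, that is,
\[
\exp\Big(-\int_0^ta\Big)=\frac{e^{(\lambda+\mu_1)t}\,\hat u_x(0,t)}{e_1'(0)}.
\]
The right side is smooth and the left side is positive. Taking logarithms and
differentiating proves the claim.
\end{proof}

For instance, let a source be switched on at time $1$, so that
$a(t)=\alpha\mathbf 1_{t>1}$ with $\alpha>\mu_1$. The uncontrolled rod is
unstable, and no admissible Volterra kernel gives the equivalence, whatever the
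value of $\lambda$. Theorem \ref{main} provides a Fredholm kernel for every
$\lambda$, and $K(t)$ is norm continuous across the switching time.

\section{Remarks}\label{rem}

The kernel at time $t$ depends on future values of $a$ and $c$, through the
functions $G_m$ with $m<n$ and through the Gramians $W_j$. We do not know
whether exact equivalence can be achieved by gains that look ahead only for a
bounded time.

The constant $M$ is uniform over $\mathcal C_\Lambda$, but we have not estimated
its growth. For decay estimates alone, the bound $e^{C\sqrt\lambda}$ is proved
in \cite{xxz} for internal control. It would be interesting to know whether
$K$ and $K^{-1}$ can obey such a bound when $a$ is rough in time.

The proof relies on the growing gaps \eqref{gap} and on linearity. It does not
cover higher dimensions, or the coefficients $a(x,t,u)$ proposed in \cite{jia}.

\end{document}
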